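# Online Learning of Approximate Maximum p-Norm Margin Classifiers: Optimal Dependence on the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm PUMMA of Ishibashi, Hatano and Takeda attains a fraction $1-\delta$ of the $p$-norm margin $\gamma$ in $O((p-1)R^2/(\delta^2\gamma^2))$ updates, where $R$ bounds the norms of the instances. We determine how much a large bias improves this bound. Let $R-H$ be the distance of the target hyperplane from the origin. We prove that for PUMMA itself, $R^2$ can be replaced by $R^{2-2/p}H^{2/p}$. We then give an algorithm which, given an upper bound $h$ on $H$, replaces $R^2$ by $h\min\{R,h/\delta\}$. Both bounds are optimal for deterministic learners in their respective settings, up to absolute constants. When the data are presented in epochs, $R^2$ can be replaced by $H^2$ without prior knowledge, at the price of an additive term that does not depend on $\delta$. We also treat the $\infty$-norm margin.

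## 1 Introduction

Online algorithms are an economical way to find linear classifiers with large margin, since they keep a few vectors and look at one example at a time. ROMMA [12] approximates the maximum 2-norm margin, and ALMA [6] the maximum $p$-norm margin, for hyperplanes through the origin. Ishibashi, Hatano and Takeda [9] extended these guarantees to hyperplanes with bias. Suppose that the instances have $p$-norm at most $R$, where $p\ge2$, and that a hyperplane $(u,b)$ separates them with margin $\gamma$. Their main theorem states that their algorithm, PUMMA, reaches margin $(1-\delta)\gamma$ within

$$O\left(\frac{(p-1)R^2}{\delta^2\gamma^2}\right)\tag{1}$$

updates. Their experiments indicate that PUMMA is especially fast when the bias is large, but the bias does not appear in (1). They leave better bounds as an open problem.

In this paper, we obtain such bounds in terms of the *depth* of the hyperplane,

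$$H=R-\frac{|b|}{\|u\|_q},\qquad \frac1p+\frac1q=1 .$$

This is the height of the smaller cap that the hyperplane cuts from the ball of radius $R$. It lies between $\gamma$ and $R$, and it is small when the bias is large.

First, we show that PUMMA, unchanged and under the assumptions of [9], makes

$$O\left(\frac{(p-1)R^{2-2/p}H^{2/p}}{\delta^2\gamma^2}\right)\tag{2}$$

updates (Theorem 1). For $p=2$, this replaces $R^2$ by $RH$.

Second, we propose Cap-PUMMA, which receives $R$ and a bound $h\in[H,R]$, but not $\gamma$. It gives the same margin guarantee with

$$O\left(\frac{(p-1)\,h\min\{R,h/\delta\}}{\delta^2\gamma^2}\right)\tag{3}$$

updates (Theorem 2). The choice $h=R$ is always valid and gives (1). For the $\infty$-norm margin in $\mathbb R^n$, we obtain $O(hR\ln n/(\delta^3\gamma^2))$. This bound, (2) and (3) all have matching lower bounds (Theorem 5). In particular, a learner that must approximate the maximum margin on every sequence cannot improve (2) to (3).

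Third, if a fixed data set is presented in epochs, the bound $h$ is not needed. Margin $(1-\delta)\gamma$ is then reached after

$$O\left(\frac{(p-1)H^2}{\gamma^2}\left(\frac1{\delta^2}+\ln^2\frac{2R}H\right)\right)\tag{4}$$

updates (Theorem 3). For example, let $p$ and $\delta$ be constants and let $h=H=O(\gamma)$. Then (1) is $O(R^2/\gamma^2)$, while (3) is $O(1)$ and (4) is $O(\ln^2(2R/\gamma))$.

Several earlier results are close to ours. Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen [8] give translation-invariant bounds for a broad class of norms, in terms of the larger of the two class diameters. That diameter can be of order $R$ however small $H$ is, so their bounds do not give the gains above. For $p=2$, the dependence on $1/\delta$ is known to become almost linear if the target margin is given [16], but the factor $R^2$ remains.

A gain from the bias is known for the $\infty$-norm. A suitably tuned Winnow learns $r$-of-$k$ threshold functions with $O(rk\ln n)$ mistakes [13], and Sabato et al. [17] extend this to regret bounds for low thresholds by using local norms. These results do not maximize the margin. Our Lemma 2 is an inequality of the same kind for $p$-norms. Related inequalities underlie Mayo's small-loss bounds for online linear optimization over norm balls [15].

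Finally, [9] asks for an adaptive algorithm that maximizes the $\infty$-norm margin directly, and for one that learns $r$-of-$k$ functions in $O(rk\ln n)$ updates without knowing $r$ and $k$. A weighted majority vote [14] of copies of Winnow achieves this mistake bound with nonlinear hypotheses. Theorem 4 does both tasks with linear hypotheses, by applying the Prod update [1] with several learning rates as in [3].

## 2 Preliminaries

### 2.1 Norm

Unless stated otherwise, $2\le p<\infty$. Instances are measured in the $p$-norm and weight vectors in the dual $q$-norm. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For $v\ne0$, let $J(v)=\nabla\|v\|_p$. This is the unit weight vector with $J(v)\cdot v=\|v\|_p$. For $w\ne0$, let $\bar w=w/\|w\|_q$ and $w^\circ=\nabla\|w\|_q$. Then $\|w^\circ\|_p=1$ and $J(w^\circ)=\bar w$.

**Lemma 1.** Let $F(s)=\|\theta+sx\|_p$. Wherever $F>0$,

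$$0\le F''\le (p-1)\frac{\|x\|_p^2-(F')^2}{F}\qquad\text{and}\qquad \left(\tfrac12F^2\right)''\le(p-1)\|x\|_p^2 .$$

**Proof:** Put $z=(\theta+sx)/F$. Differentiation gives $FF''=(p-1)\big(\sum_i|z_i|^{p-2}x_i^2-(F')^2\big)$. The sum is at most $\|x\|_p^2$ by Hölder's inequality, and $F''\ge0$ by convexity. The second claim follows from $(F^2/2)''=FF''+(F')^2$. ■

The next lemma says that a small change of $w$ has little effect on the points for which $w\cdot x$ is almost maximal.

**Lemma 2.** Let $\|w\|_q=\|w'\|_q=1$, $\|x\|_p\le1$ and $d=1-w'\cdot w^\circ$. For $0<\kappa\le1/4$,

$$|(w'-w)\cdot x|\le\frac{(p-1)d}{\kappa}+3\kappa(1-w\cdot x).$$

**Proof:** Consider $F(s)=\|w^\circ+sx\|_p$ for $|s|\le s_0=\kappa/(p-1)$, where $F\ge3/4$. Let $g=1-F'\ge0$, so that $g(0)=1-w\cdot x$. Lemma 1 gives $|g'|=F''\le\frac83(p-1)g$. By Grönwall's inequality, $g(s)\le e^{2/3}g(0)\le2g(0)$. Hence $F''\le\frac{16}3(p-1)g(0)$, and

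$$1-d+s\,w'\cdot x\le F(s)\le1+s\,w\cdot x+\tfrac83(p-1)s^2g(0).$$

Now take $s=\pm s_0$. ■

### 2.2 Online learning

In each trial the learner holds a hyperplane $(w,b)$, receives an example $(x,y)\in\mathbb R^n\times\{-1,+1\}$, and may *update* the hyperplane. The *functional margin* on the example is $y(w\cdot x+b)$, and the *margin* is $y(w\cdot x+b)/\|w\|_q$. The margin on a set is the minimum over its members. As in [9], the learner starts after it has seen one example of each label.

A finite set $S$ is presented *in epochs* if it is scanned repeatedly. A pass through $S$ without an update is *clean*.

Let $R$ be any upper bound on the norms of the instances. In all proofs and algorithm descriptions we rescale so that $R=1$. We normalize the target hyperplane $(u,b^*)$ by $\|u\|_q=1$, so its depth is $H=1-|b^*|$. Since both labels occur, $\gamma\le H\le1$.

**Lemma 3.** Let $P$ be a positive and $Q$ a negative instance, and let $\zeta=(P-Q)/2$. Then $u\cdot\zeta\ge\gamma$ and $\|\zeta\|_p^p\le p(H+u\cdot\zeta)$.

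**Proof:** The first claim is immediate. For the second, assume by symmetry that $b^*\le0$. Then $u\cdot P\ge1-H$, so the midpoint $P-\zeta$ has norm $r\ge1-H-u\cdot\zeta$. Clarkson's inequality states that, for $p\ge2$,

$$\left\|\tfrac{P+Q}2\right\|_p^p+\left\|\tfrac{P-Q}2\right\|_p^p\le\tfrac12\left(\|P\|_p^p+\|Q\|_p^p\right).$$

Thus $\|\zeta\|_p^p\le1-r^p\le p(1-r)$. ■

## 3 PUMMA with Large Bias

### 3.1 The update

PUMMA keeps a positive instance $P$ and a negative instance $Q$. With $\zeta=(P-Q)/2$, its hypothesis satisfies $w\cdot\zeta=1$ and $b=-w\cdot(P+Q)/2$. Write

$$\sigma=1/\|w\|_q,\qquad v=\sigma w^\circ .$$

Initially $v=\zeta$. An example with functional margin below $1-\delta$ replaces the stored instance of the same label. For the resulting new $\zeta$, the next weight vector $w'$ has minimum norm subject to $w'\cdot\zeta\ge1$ and $w'\cdot v\ge1$. This is problem (3) of [9] with the bias eliminated.

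The update is a line search of the kind used by Gilbert [7]. Let

$$v'=v+\eta(\zeta-v),\qquad 0\le\eta\le1,$$

be the point of least norm on the segment from $v$ to $\zeta$, and let $\sigma'=\|v'\|_p$. Then $w'=J(v')/\sigma'$. Indeed, this vector is feasible by the optimality condition for $v'$, and every feasible vector has inner product at least $1$ with $v'$.

By induction, $v$ is a convex combination of the vectors $\zeta$ used so far. Hence

$$\gamma\le u\cdot v\le\sigma\le1.\tag{5}$$

### 3.2 Convergence proof

An update with a short $\zeta$ decreases $\sigma$ substantially. An update with a long $\zeta$ need not do so, but by Lemma 3 it increases $u\cdot v$. We count the two kinds separately.

**Lemma 4.** In an update, let $D=\|\zeta\|_p+\sigma$, where $\zeta$ belongs to the new pair. Then

$$\text{(a) }\ \eta\ge\frac{\delta\sigma^2}{2(p-1)D^2},\qquad
\text{(b) }\ \sigma-\sigma'\ge\frac{\delta^2\sigma^3}{8(p-1)D^2},\qquad
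\text{(c) }\ \sigma-\sigma'\ge2^{-p-4}\delta\sigma\eta .$$

**Proof:** The retained instance has functional margin $1$ and the new one has less than $1-\delta$. So $\bar w\cdot(\zeta-v)<-\delta\sigma/2$.

Let $G(t)=\frac12\|v+t(\zeta-v)\|_p^2$. Then $G'(0)<-\delta\sigma^2/2$, and $G''\le(p-1)D^2$ by Lemma 1. Let $t_0\le1/2$ be the right side of (a). We have $G'<0$ on $[0,t_0]$, which proves (a). Part (b) follows from

$$\sigma(\sigma-\sigma')\ge G(0)-G(\eta)\ge G(0)-G(t_0)\ge\frac{\delta^2\sigma^4}{8(p-1)D^2}.$$

Part (c) is an elementary case of the approximate symmetry of Bregman divergences (compare [10]). Fix a coordinate $i$, and let $\psi(t)=|v_i+t(v_i'-v_i)|^p$ on $[0,1]$. On the first or the last quarter of this interval, $|v_i+t(v_i'-v_i)|$ is at least half its maximum. There we have $\psi''\ge2^{2-p}\max\psi''$. Therefore

$$\psi(0)-\psi(1)+\psi'(1)=\int_0^1t\,\psi''(t)\,dt\ge2^{-p-3}\big(\psi'(1)-\psi'(0)\big).$$

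Summing over $i$ gives the same inequality for $\Psi(t)=\|v+t(v'-v)\|_p^p$. The choice of $v'$ implies $\Psi'(1)\le0$. Hence

$$p\sigma^{p-1}(\sigma-\sigma')\ge\Psi(0)-\Psi(1)\ge-2^{-p-3}\Psi'(0)\ge2^{-p-3}\,p\sigma^{p-1}\,\eta\,\delta\sigma/2 .\qquad■$$

**Theorem 1.** Let $0<\delta\le1$. Suppose that the instances have $p$-norm at most $R$ and that a hyperplane of depth $H$ has $p$-norm margin $\gamma>0$ on the sequence.

(i) The number of updates of PUMMA is

$$O\left(\frac{(p-1)R^{2-2/p}H^{2/p}}{\delta^2\gamma^2}\right).$$

(ii) Its hypothesis has margin at least $(1-\delta)\gamma$ on every example that causes no update. In particular, it has this margin on the whole data set after a clean pass.

**Proof:** Part (ii), already proved in [9], follows from (5).

For (i), fix $j\ge0$ with $s=2^j\gamma\le1$. Since $\sigma$ decreases, the updates that begin with $\sigma\in[s,2s)$ are consecutive. Set the last of them aside. All sums below are over the others.

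We have $\sum(\sigma-\sigma')\le s$, so Lemma 4(c) gives $\sum\eta\le2^{p+4}/\delta$. By (5),

$$\sum\eta\,u\cdot\zeta=\sum(u\cdot v'-u\cdot v)+\sum\eta\,u\cdot v\le2s+2s\frac{2^{p+4}}\delta\le\frac{2^{p+6}s}{\delta}.\tag{6}$$

Put $m=\max\{H,s\}\le1$ and $T=2^pm$. Since $(2p)^{1/p}\le2$ and $\sigma\le2m^{1/p}=T^{1/p}$, Lemma 3 gives

$$D\le3\max\{u\cdot\zeta,\,T\}^{1/p}.$$

If $u\cdot\zeta\le T$, then $D\le6m^{1/p}$. By Lemma 4(b), there are at most $288(p-1)m^{2/p}/(\delta^2s^2)$ such updates.

If $u\cdot\zeta>T$, then Lemma 4(a) gives

$$\eta\,u\cdot\zeta\ge\frac{\delta s^2(u\cdot\zeta)^{1-2/p}}{18(p-1)}\ge\frac{2^{p-2}\delta s^2m^{1-2/p}}{18(p-1)} .$$

When we compare this with (6), the factors $2^p$ cancel. As $m\ge s$, there are at most $4608(p-1)m^{2/p}/(\delta^2s^2)$ such updates.

The update set aside costs $1\le m^{2/p}/s^2$. Finally, $m\le2^jH$ implies $m^{2/p}/s^2\le2^{-j}H^{2/p}/\gamma^2$. Summing over $j$ proves (i). ■

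PUMMA is translation invariant. So Theorem 1 may be applied with any ball containing the data, with the depth measured in that ball.

## 4 Cap-PUMMA

### 4.1 The algorithm

Now suppose that we know a number $h\in[H,1]$. We first describe the algorithm for $b^*\le0$, so that the positive instances lie in the smaller cap. We make two changes to PUMMA.

The first change adds *virtual examples*. If $h\le1/2$, every point $x$ with $\|x\|_p\le1-2h$ satisfies $u\cdot x+b^*\le H-2h\le-\gamma$. So this whole *inner ball* may be labeled negative. The point of the inner ball on which a hypothesis $(w,b)$ does worst is $(1-2h)w^\circ$.

The second change tilts the objective toward the first positive instance $a$. Let

$$\lambda=\frac{\delta}{16h},\qquad N(w)=(1+\lambda)\|w\|_q-\lambda\,w\cdot a,\qquad K=\{w: w\cdot a\ge(1-h)\|w\|_q\}.$$

The set $K$ is a closed convex cone containing $u$. The function $N$ is convex and positively homogeneous, so $\nabla N(w)\cdot w=N(w)$ and $\nabla N(w)\cdot w'\le N(w')$. Moreover,

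$$\|w\|_q\le N(w)\le(1+\delta/16)\|w\|_q\qquad(w\in K).\tag{7}$$

Thus $N$ is almost the norm on $K$, but it has $1+\lambda$ times the curvature.

The algorithm uses a tolerance $\varepsilon\in[\delta/2,1/2]$. Outside Section 5.1 we set $\varepsilon=\delta/2$.

> **Cap-PUMMA$_p(\delta,h)$**
>
> Throughout, $\zeta=(P-Q)/2$ and $b=-w\cdot(P+Q)/2$.
>
> 1. Set $P=a$. Set $Q=(1-2h)a$ if $h\le1/2$, and let $Q$ be the first negative instance otherwise. Let $w$ minimize $N$ over $K$ subject to $w\cdot\zeta\ge1$.
> 2. In each trial:
>    - (a) While $h\le1/2$ and the virtual example $((1-2h)w^\circ,-1)$ has functional margin below $1-\varepsilon$, make a step on it.
>    - (b) Receive an example. If its functional margin is below $1-\varepsilon$, make a step on it.
>
> A *step* on $(x,y)$ replaces $P$ by $x$ if $y=+1$, and $Q$ by $x$ otherwise. It then replaces $w$ by a solution of
> $$\min_{w'\in K}N(w')\quad\text{subject to}\quad w'\cdot\zeta\ge1,\quad\nabla N(w)\cdot w'\ge N(w).\tag{8}$$

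The algorithm stores $O(n)$ numbers. If one of its convex programs is infeasible, the run is abandoned. All steps, including the virtual ones, count as updates.

We always choose a solution with $w'\cdot\zeta=1$. In the initialization this holds by homogeneity. In (8), the old vector $w$ satisfies every constraint except the one for $\zeta$, and $N(w)\le N(w')$ for every feasible $w'$. So moving from any solution toward $w$ leads to a solution with equality. Consequently, $P$ and $Q$ always have functional margin exactly $1$.

Initially $\|\zeta\|_p\le2h$, and $N(w)$ never decreases. With $\sigma=1/\|w\|_q$, this and (7) give

$$N(w)\ge\frac1{2h},\qquad \frac1{N(w)}\le\sigma\le3h.\tag{9}$$

### 4.2 Convergence proof

The first lemma is the relaxation argument of [12, 9].

**Lemma 5.** Suppose that $\tilde u\in K$ and that $(\tilde u,\tilde b)$ has functional margin at least $1$ on all instances stored as $P$ or $Q$ so far. Then all programs so far are feasible, and $N(w)\le\nabla N(w)\cdot\tilde u\le N(\tilde u)$.

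**Proof:** By induction, $\tilde u$ is feasible for the program that defines $w$. The optimality of $w$ gives $\nabla N(w)\cdot(\tilde u-w)\ge0$. ■

Applying this to $(u,b^*)/\gamma$, we obtain

$$N(w)\le B:=(1+\delta/16)/\gamma .\tag{10}$$

The next lemma makes no assumption about a target hyperplane.

**Lemma 6.** Every feasible step increases $N(w)^2$ by at least $\varepsilon^2/\Lambda$, where

$$\Lambda=\frac{2000(p-1)h}{1+\lambda}=O\big((p-1)\,h\min\{1,h/\delta\}\big).$$

**Proof:** Primes denote values after the step, and we write $N=N(w)$ and $N'=N(w')$. Let $\varphi(x)=1-\bar w\cdot x$, so that $\varphi(Q)=\varphi(P)+2\sigma$. Define the *shortfall* of an example as $\sigma$ minus its margin. It equals $\varphi(x)-\varphi(P)$ for a positive example and $\varphi(Q)-\varphi(x)$ for a negative one. Let $e>\varepsilon\sigma$ be the shortfall of the example that causes the step.

We claim that

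$$\varphi(P'),\ \varphi(Q')\le4(h+e).\tag{11}$$

If $h>1/2$, this holds because $\varphi\le2$. Otherwise the virtual example has shortfall $\varphi(Q)-2h$. This is at most $e$, since either the step is made on the virtual example or loop (a) has ended. So $\varphi(P)\le\varphi(Q)\le2h+e$, and the new instance has $\varphi\le2h+2e$. This proves (11).

Since $\bar w\cdot\zeta'=\sigma-e/2$ and $\bar w'\cdot\zeta'=\sigma'$, we have

$$e/2=(\sigma-\sigma')+(\bar w'-\bar w)\cdot\zeta'.$$

One of the two terms on the right is at least $e/4$.

(i) Suppose that $\sigma-\sigma'\ge e/4$. Then $\|w'\|_q\ge(1+\varepsilon/4)\|w\|_q$. By (7) and $\delta/16\le\varepsilon/8$, we get $N'\ge(1+\varepsilon/9)N$. Using (9) and $(1+\lambda)h\le2$,

$$N'^2-N^2\ge\frac{\varepsilon}{18h^2}\ge\frac{(1+\lambda)\varepsilon}{36h}\ge\frac{\varepsilon^2}\Lambda .$$

(ii) Suppose that $(\bar w'-\bar w)\cdot\zeta'\ge e/4$. Let $d=1-\bar w'\cdot w^\circ$. Apply Lemma 2 to $P'$ and $Q'$ with $\kappa=e/(96(h+e))$. By (11), it gives $e/4\le(p-1)d/\kappa+e/8$. Since $e^2/(h+e)$ increases with $e$ and $\varepsilon\sigma\le3h/2$,

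$$d\ge\frac{e^2}{768(p-1)(h+e)}\ge\frac{\varepsilon^2\sigma^2}{1920(p-1)h}.$$

The last constraint of (8), together with (7), gives

$$N'-N\ge N(w')-\nabla N(w)\cdot w'=(1+\lambda)\,d\,\|w'\|_q\ge(1+\lambda)\,d\,N/2 .$$

Hence $N'^2-N^2\ge(1+\lambda)dN^2$. This is at least $\varepsilon^2/\Lambda$ because $\sigma N\ge1$. ■

The sign of $b^*$ need not be known. We keep two copies of the algorithm, one of them with the labels exchanged. At every moment, only the copy with the smaller value of $N(w)$ supplies the hypothesis and makes steps. An abandoned copy has value $\infty$.

**Theorem 2.** Let $0<\delta\le1$ and $0<h\le R$. Suppose that the instances have $p$-norm at most $R$ and that a hyperplane of depth at most $h$ has $p$-norm margin $\gamma>0$ on the sequence.

(i) The number of updates of Cap-PUMMA is

$$O\left(\frac{(p-1)\,h\min\{R,h/\delta\}}{\delta^2\gamma^2}\right).$$

(ii) Its hypothesis has margin at least $(1-\delta)\gamma$ on every example that causes no update.

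**Proof:** One of the copies always satisfies (10), so the active copy does too. By Lemma 6, each copy makes at most $1+\Lambda B^2/\varepsilon^2$ steps. This proves (i). By (9), an example that causes no update has margin at least

$$(1-\varepsilon)\sigma\ge(1-\delta/2)/B\ge(1-\delta)\gamma.\qquad■$$

**Corollary 1.** Suppose that the assumptions of Theorem 2 hold for the $\infty$-norm in $\mathbb R^n$, $n\ge2$. Then guarantee (ii) can be achieved for the $\infty$-norm margin with

$$O\left(\frac{hR\ln n}{\delta^3\gamma^2}\right)$$

updates.

**Proof:** Let $\mu=\min\{h,\delta\}/2$ and $p=\max\{2,\ln n/\ln(1+\mu)\}$. Then $\|x\|_p\le(1+\mu)\|x\|_\infty$ and $\|w\|_q\le\|w\|_1\le(1+\mu)\|w\|_q$.

In the $p$-norm ball of radius $1+\mu$, the target has margin at least $\gamma$ and depth at most $h+\mu$. Apply Theorem 2 with these values and accuracy $\delta/2$. The resulting $\infty$-norm margin is at least $(1-\delta/2)\gamma/(1+\mu)\ge(1-\delta)\gamma$. The bound on the updates follows from $p=O(\ln n/\mu)$ and $\min\{1,h/\delta\}=2\mu/\delta$. ■

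## 5 Extensions to Unknown Depth

### 5.1 Learning in epochs

Let a finite set $S$ be presented in epochs. A *move* is an initialization, an update or a clean pass, so each move needs at most one scan of $S$. A clean pass reveals the margin of the current hypothesis on $S$. As in the pocket algorithm [4], we store the best hypothesis found in this way.

A *run* with parameters $(h,\delta)$ executes one copy of Cap-PUMMA. It uses the tolerances $2^j\delta/2\le1/2$, $j\ge0$, in decreasing order, and proceeds to the next one after each clean pass. The value of $\lambda$ stays fixed. Decreasing the tolerance is a heuristic used in [12, 9], and its analysis below follows the usual one for Frank–Wolfe methods [2, 5].

**Lemma 7.** Suppose that the target has depth at most $h$ and that the copy has the correct orientation of the labels. Then the run ends with margin at least $(1-\delta)\gamma$ on $S$ within

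$$W(h,\delta,\gamma)=C\,\frac{(p-1)\,h\min\{h,\delta\}}{\delta^2\gamma^2}$$

moves, where $C\ge1$ is an absolute constant.

**Proof:** The first tolerance exceeds $1/4$, so it accounts for at most $16\Lambda B^2$ steps.

Now consider a clean pass with tolerance $2\varepsilon$, and let $N_0=N(w)$ at that time. The hyperplane $(w,b)/(1-2\varepsilon)$ has functional margin at least $1$ on $S$, and also on the inner ball if $h\le1/2$. Its weight vector lies in $K$. By Lemma 5, every later value $N$ satisfies $(1-2\varepsilon)N\le N_0$, so $N^2-N_0^2\le4\varepsilon B^2$. By Lemma 6, at most $4\Lambda B^2/\varepsilon$ steps are made with tolerance $\varepsilon$.

These numbers sum to $O(\Lambda B^2/\delta)$. There are $O(\ln(2/\delta))$ other moves, and $W\ge C/\delta$ because $\gamma\le h\le1$. The margin is bounded as in Theorem 2. ■

We compute $R$ in a first pass and then let three processes make moves in turn. Each run mentioned below is performed for both orientations.

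- **A.** For $M=1,2,4,\dots$, and for each $i\ge0$ with $(i+1)^2\le M$, perform the run $(2^{-i},1/2)$ for at most $M/(i+1)^2$ moves.
- **B.** Wait until the stored margin is positive, and let $s$ be the largest integer power of two not exceeding it. For $h=s,2s,\dots,1$, perform the run $(h,\delta)$ for at most $W(h,\delta,s)$ moves. Start again whenever $s$ changes.
- **C.** Execute PUMMA with parameter $\delta$. When it makes a clean pass, stop all processes.

This algorithm has the same parameters $p,\delta$ as PUMMA and stores $O(n)$ numbers.

**Theorem 3.** Under the assumptions of Theorem 1, the algorithm stops within the number of moves given by (2). Its stored hypothesis has margin at least $(1-\delta)\gamma$ on $S$ after at most

$$O\left(\frac{(p-1)H\min\{H,\delta R\}}{\delta^2\gamma^2}+\frac{(p-1)H^2}{\gamma^2}\ln^2\frac{2R}H\right)$$

moves.

**Proof:** The first claim follows from Theorem 1. So does the second if process C stops before the stated time.

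Otherwise choose $i$ with $H\le2^{-i}<2H$. A round of process A costs $O(M)$ moves. By Lemma 7, the stored margin is at least $\gamma/2$ after the first round with $M\ge(i+1)^2W(2^{-i},1/2,\gamma)$. This gives the second term.

From then on, as long as the stored margin is below $(1-\delta)\gamma$, we have $\gamma/4<s<\gamma$. So $s$ takes at most two values. For each of them, the list of process B contains $h=2^{-i}$, and the budget of that run suffices by Lemma 7. The budgets at least double along the list, so process B needs $O(W(H,\delta,\gamma))$ moves. ■

### 5.2 A direct algorithm for the ∞-norm

Let $p=\infty$ and $n\ge2$. Consider the $6n$ affine functions $f(x)=\pm x_i+c$ with $c\in\{-1,0,1\}$. The algorithm works in phases $\ell=1,2,\dots$, and phase $\ell$ ends after $2^\ell$ updates.

Phase $\ell$ begins with weights $\pi_{f,\eta}=1$ for every $f$ and every $\eta\in\{2^{-4},\dots,2^{-\ell-3}\}$. The hypothesis is

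$$g=\frac{\sum_{f,\eta}\eta\,\pi_{f,\eta}\,f}{\sum_{f,\eta}\eta\,\pi_{f,\eta}} .$$

This is an affine function whose weight vector has 1-norm at most $1$. Given a threshold $\tau\in[0,1]$, which may vary between trials, the algorithm updates if $y\,g(x)\le\tau$. The update is that of Prod [1]:

$$\pi_{f,\eta}\leftarrow\pi_{f,\eta}\big(1+\eta(y f(x)-\tau)\big).$$

**Theorem 4.** Suppose that the instances have $\infty$-norm at most $R$ and that a hyperplane of depth $H$ has $\infty$-norm margin $\gamma>0$. For every $\delta\in(0,1]$, as long as the thresholds are at most $(1-\delta)\gamma$, the number of updates is

$$O\left(\frac{HR}{\delta^2\gamma^2}\left(\ln n+\ln\ln\frac{3R}{\delta\gamma}\right)\right).$$

**Proof:** The weights stay positive, and the update condition implies that their sum does not increase. So in phase $\ell$ every weight is at most $6n\ell$.

Assume by symmetry that $b^*\le0$. Draw $i$ with probability $|u_i|$. Let $c=0$ with probability $H$ and $c=-1$ otherwise. Then $f(x)=\operatorname{sign}(u_i)x_i+c$ has mean $u\cdot x+b^*$.

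Fix an example, and let $m=y(u\cdot x+b^*)\ge\gamma$. The value $f(x)$ is the difference of $c+1\in\{0,1\}$ and $1-\operatorname{sign}(u_i)x_i\in[0,2]$. Therefore

$$\mathbb E f(x)^2\le H+2(1-u\cdot x)\le3H+2m .$$

Let $X=yf(x)-\tau$. Then $\mathbb EX=m-\tau\ge\delta\gamma$. Since $0\le\tau\le\min\{m,H\}$, we also have $\mathbb EX^2\le\mathbb Ef(x)^2\le5H+2\,\mathbb EX$.

Let $\eta$ be the power of two in $(\delta\gamma/(20H),\,\delta\gamma/(10H)]$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives

$$\mathbb E\ln(1+\eta X)\ge\eta\big((1-2\eta)\delta\gamma-5\eta H\big)\ge\frac{\delta^2\gamma^2}{70H}.$$

So a phase that uses this rate has at most $70H\ln(6n\ell)/(\delta\gamma)^2$ updates. Take the first $\ell$ for which $2^\ell$ exceeds this number. That phase does use the rate $\eta$, and so it never ends. The total number of updates is less than $2^{\ell+1}$, which has the stated order. ■

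In epochs, let $\tau$ be the best margin found in a clean pass so far, initially $0$. Every clean pass is then followed by an update. So the stored margin reaches $(1-\delta)\gamma$ within the bound of Theorem 4, for all $\delta$ simultaneously.

An $r$-of-$k$ function on $\{-1,+1\}^n$ is the sign of $x_{i_1}+\dots+x_{i_k}+k-2r+1$. It has $\gamma\ge1/k$ and $H\le(2r-1)/k$. With $\tau=0$ and $\delta=1$, the algorithm learns it on any sequence in $O(rk\ln n)$ updates, without knowing $r$ or $k$.

## 6 Lower Bounds

Let $R=1$, and let $\gamma_h(S)$ be the largest margin on $S$ of a hyperplane of depth at most $h$. We call a deterministic learner *$(\delta,h)$-convergent* if it has the following property. Whenever the set $S$ of examples seen so far contains both labels, has $\gamma_h(S)>0$, and is from then on presented in epochs, the learner eventually holds a hyperplane with margin at least $(1-\delta)\gamma_h(S)$ on $S$.

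PUMMA is $(\delta,1)$-convergent, and Cap-PUMMA is $(\delta,h)$-convergent. We place no limit on time or memory, and count only changes of the hyperplane.

Our construction proceeds in stages. A single stage resembles the random 0/1 matrices of Klein and Young [11]. Between stages we lower the margin slightly, which makes all earlier examples easy and lets the construction start again.

**Lemma 8.** Let $0<\delta\le1/16$, $0<h\le1$ and $0<\gamma\le h/16$. In a suitable dimension there are a point $a$ in the unit ball and a rule with the following property. Given any vectors $w_1,\dots,w_T$ one at a time, the rule answers with points $x_t$ in the unit ball and numbers $\tau_t\in[\gamma,2\gamma]$. With $\zeta_t=(a-x_t)/2$, they satisfy:

(a) $w_t\cdot\zeta_t\le\tau_t\|w_t\|_q$.

(b) Some unit vector $u_t$ has $u_t\cdot a\ge1-h/2$ and $u_t\cdot\zeta_{t'}\ge(1+4\delta)\tau_t$ for all $t'\le t$.

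For $2\le p<\infty$, we can take $T=\Omega\big(ph\min\{1,h/\delta\}/(\delta\gamma)^2\big)$. For $p=\infty$, we can take $T=\Omega\big(h\ln n/(\delta^3\gamma^2)\big)$ in every dimension $n\ge(\delta\gamma)^{-C}$, where $C$ is an absolute constant.

**Proof:** Set

$$m=\lceil4/h\rceil,\qquad V=\frac1m\Big(1-\frac1m\Big)\ge\frac h7,\qquad\nu=16\delta\gamma,\qquad L=\lfloor\gamma/\nu\rfloor\ge1 .$$

There are $L$ stages of $M$ trials each, with $M$ chosen below, so $T=LM$.

Let $\omega=(\omega_1,\dots,\omega_T)$ be uniform on $\{1,\dots,m\}^T$. We identify vectors with functions of $\omega$, using the pairing $w\cdot x=\mathbb E[wx]$ and the $L_p$ and $L_q$ norms. Up to a rescaling of coordinates, these are the usual pairing and norms.

The functions $\xi_{t,j}=1/m-\mathbf 1[\omega_t=j]$ have mean $0$ and variance $V$, and $\sum_j\xi_{t,j}=0$. So, given $w_t$, we can choose $j$ such that $\xi_t:=\xi_{t,j}$ has $w_t\cdot\xi_t\ge0$. For a trial $t$ in stage $\ell\in\{1,\dots,L\}$, put

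$$\tau_t=2\gamma-\ell\nu,\qquad a=1-1/m,\qquad x_t=a-2\tau_t+\xi_t,$$

where numbers stand for constant functions. Then $|x_t|\le1$ pointwise and $\zeta_t=\tau_t-\xi_t/2$. This proves (a).

For (b), let

$$U=\prod_i\Big(1-\frac{2\nu}V\,\xi_i\Big),$$

where $i$ ranges over the trials $i\le t$ of the current stage. The factors are nonnegative and independent. Hence $\mathbb EU=1$ and $\mathbb EU^2\le\exp(4M\nu^2/V)$.

For $t'\le t$ in the current stage, $\mathbb E[U\xi_{t'}]=-2\nu$. For $t'$ in an earlier stage, $\mathbb E[U\xi_{t'}]=0$ and $\tau_{t'}\ge\tau_t+\nu$. In both cases,

$$\mathbb E[U\zeta_{t'}]\ge\tau_t+\nu\ge(1+8\delta)\tau_t.\tag{12}$$

*Finite $p$.* Let $\mu=\min\{\delta,h/4\}$ and $M=\lfloor pV\mu/(4\nu^2)\rfloor$. We have $M\ge1$, since $pV\mu\ge2\delta h^2/7$ and $4\nu^2\le\delta h^2/4$. So $T$ has the stated order.

Jensen's inequality under the density $U$ gives $\mathbb EU^q\le(\mathbb EU^2)^{q-1}$. Thus $\|U\|_q\le(\mathbb EU^2)^{1/p}\le e^\mu$. The vector $u_t=U/\|U\|_q$ satisfies (b), because $(1+8\delta)e^{-\mu}\ge1+4\delta$ and $(1-1/m)e^{-\mu}\ge1-h/2$.

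*The case $p=\infty$.* Let $M=\lfloor V\ln n/(32\nu^2)\rfloor$, which is at least $1$ for large $C$. Then $T$ has the stated order and $\mathbb EU^2\le n^{1/8}$. It remains to reduce the dimension to $n$.

The truncation $\tilde U=U\,\mathbf 1[U\le n^{1/4}]$ satisfies $\mathbb E|U-\tilde U|\le n^{-1/8}$. Draw $n$ independent copies of $\omega$. For any $f$ with $|f|\le1$, Hoeffding's inequality shows that the sample mean of $\tilde Uf$ is within $2n^{-1/8}$ of $\mathbb E[Uf]$, except with probability $2\exp(-n^{1/4}/2)$.

We need this for at most $Tm^M$ possible functions $U$, and for $f=1$ and all $f=\xi_{t,j}$. Since $V\ln m\le1$, the logarithm of the number of pairs $(U,f)$ is $O((\delta\gamma)^{-2}\ln n)$. For large $C$, some sample is therefore good for all pairs, and $2n^{-1/8}\le\delta\gamma$.

Fix such a sample, and run the rule with all functions restricted to it. Property (a) still holds, as its proof used only pointwise identities. Let $u_t$ be $\tilde U$ divided by its sample mean. Then $u_t\cdot a=1-1/m$, and (12) gives

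$$u_t\cdot\zeta_{t'}\ge\frac{\tau_t+\nu-\delta\gamma}{1+\delta\gamma}\ge(1+4\delta)\tau_t.\qquad■$$

**Theorem 5.** Let $0<\delta\le1/16$.

(i) Let $2\le p<\infty$, $0<H\le1$ and $0<\gamma\le H/32$. In a suitable dimension, every $(\delta,1)$-convergent learner makes

$$\Omega\left(\frac{(p-1)H^{2/p}}{\delta^2\gamma^2}\right)$$

updates on some sequence whose maximum margin hyperplane has margin $\gamma$ and depth $H$.

(ii) Let $0<h\le1$ and $0<\gamma\le h/16$. For $2\le p<\infty$ and a suitable dimension, every $(\delta,h)$-convergent learner makes

$$\Omega\left(\frac{(p-1)\,h\min\{1,h/\delta\}}{\delta^2\gamma^2}\right)$$

updates on some sequence with $\gamma_h\ge\gamma$. For $p=\infty$ and $n\ge(\delta\gamma)^{-C}$, the corresponding bound is $\Omega(h\ln n/(\delta^3\gamma^2))$.

**Proof:** We begin with (ii). Present $a$ as a positive example. For $t=1,\dots,T$, give the learner's current weight vector to the rule of Lemma 8, using $0$ if the learner has none. Present $x_t$ as a negative example. Then present the examples seen so far in epochs, until the learner holds a hyperplane with margin at least $(1-\delta)\gamma_h$.

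By (a), the previous hyperplane has margin at most $\tau_t$ on $\{a,x_t\}$, whatever its bias. By (b), the hyperplane

$$u_t\cdot x=u_t\cdot a-(1+4\delta)\tau_t$$

has margin $(1+4\delta)\tau_t\ge\gamma$ on all examples so far, and depth at most $h/2+3\gamma\le h$. Since $(1-\delta)(1+4\delta)>1$, the learner updates for every $t$.

For (i), let $\rho=(H/2)^{1/p}\ge H/2$. Use Lemma 8 with $h=1$ and with $\gamma/\rho\le1/16$ in place of $\gamma$. Then $T=\Omega(pH^{2/p}/(\delta\gamma)^2)$. Add one coordinate, and proceed as above with the instances

$$(1-H+\gamma,\ \rho a)\ \text{ positive},\qquad(1-H-\gamma,\ \rho x_t)\ \text{ negative}.$$

They lie in the unit ball, because $(1-H/2)^p+\rho^p\le1$. The rule receives the learner's weight vector without its first coordinate.

The half-differences are now $(\gamma,\rho\zeta_t)$. Put $\tau=\rho\tau_t\ge\gamma$ and $F(z)=\|(\gamma,(1+z)\tau)\|_p$. By (a) and Hölder's inequality, the learner's previous hyperplane has margin at most $F(0)$.

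On the other hand, let $(\alpha,\beta)=J((\gamma,(1+4\delta)\tau))$. By (b), the unit vector $(\alpha,\beta u_t)$, with a suitable bias, has margin at least $F(4\delta)$. The function $F$ is convex, and $F'(0)/F(0)=\tau^p/(\gamma^p+\tau^p)\ge1/2$. So $F(4\delta)\ge(1+2\delta)F(0)$. Since $(1-\delta)(1+2\delta)>1$, the learner again updates for every $t$.

Finally, append the negative instance $(1-H-\gamma,\rho a)$. It is at distance $2\gamma$ from the positive one. The maximum margin is therefore $\gamma$. It is attained by the hyperplane on which the first coordinate equals $1-H$, and this hyperplane has depth $H$. ■

## 7 Conclusion and Future work

We have shown that a large bias reduces the number of updates needed to approximate the maximum $p$-norm margin. Without prior knowledge, PUMMA gains the factor $(H/R)^{2/p}$, and no deterministic learner with the same guarantee gains more in the worst case. With a bound on the depth, Cap-PUMMA gains more and is again optimal. For the $\infty$-norm, the cubic dependence on $1/\delta$ is necessary for learners that must converge after every prefix of the sequence.

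Our lower bounds concern deterministic learners in high dimension, and we have not optimized constants. We do not know whether the logarithmic term in Theorem 3 is needed. It would also be interesting to obtain bounds in terms of the depth for the soft margin formulations.
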